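\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Hit}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prune}{\mathsf{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\dtp}[2]{\langle #1,#2\rangle}
\newcommand{\hold}{\textsc{$k$-Hold}}
\newcommand{\lazy}{\textsc{$k$-lazyGD}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\vol}{vol}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Optimal Dynamic Regret with Few Switches\\ for Smoothed Online Learning}
\author{Claude}
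\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We introduce \hold, a randomized learner for Smoothed Online Convex Optimization (SOCO) that tracks a moving comparator while leaving its action unchanged in most rounds. Partially lazy gradient descent attains the optimal dynamic regret $\bigo(\sqrt{(1+P_T)T})$, where $P_T$ is the comparator's path length, with a laziness slack $k$ of order $\sqrt{T/(1+P_T)}$. Its action, however, may change in every round. Against an oblivious adversary, \hold\ has the same regret in expectation, with a dimension-free constant, and it changes its action with probability at most $\kappa/k$ per round, where $\kappa=\bigo(\min\{d,\sqrt d\log T\})$ in dimension $d$. A lower bound for all learners shows that this is optimal up to a constant when $d$ is fixed, and up to one logarithm for every $d$. The method prunes the cumulative loss function instead of the cumulative gradient. An ensemble over slacks, which needs no knowledge of $P_T$, achieves $\bigo(\sqrt{\kappa(1+P_T)T})$ regret when every change of action has unit cost. This improves the best known rate, $\tilde\bigo(T^{2/3}(1+P_T)^{1/3})$, and answers a question of Mhaisen and Iosifidis.
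\end{abstract}

\section{INTRODUCTION}

We consider \emph{Smoothed Online Convex Optimization} (SOCO). In each of $T$ rounds, a learner commits to a point $x_t$ of a compact convex set $\X\subset\mathbb R^d$ and is then shown a convex loss $f_t$. It pays $f_t(x_t)$, and it also pays for the distance between consecutive actions. Against comparators $u_1,\dots,u_T\in\X$, its \emph{hitting regret} and its \emph{dynamic regret with switching cost} are
\[
\Hit_T\doteq\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big),\qquad
\R_T\doteq\Hit_T+\sum_{t=1}^{T-1}\|x_{t+1}-x_t\|,
\]
where the norm is Euclidean. In terms of the path length $P_T\doteq\sum_{t<T}\|u_{t+1}-u_t\|$, the minimax order of both is $\sqrt{(1+P_T)T}$ \citep{zhang2018,zhang2021}. We ask how lazy a learner with this regret can be, and we measure laziness by the \emph{number of switches}
\[
N_T\doteq\sum_{t=1}^{T-1}\mathbf 1\{x_{t+1}\ne x_t\}.
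\]

\paragraph{Partial laziness.}
\citet{mi2026a} proposed \lazy, which runs dual averaging with regularization $\sigma$ and re-anchors it at the current iterate every $k$ rounds. With $\sigma$ of order $k$, their main result (Thm.~5 there) gives
\begin{equation}\label{eq:source}
\R_T=\bigo\big(k(1+P_T)+T/k\big).
\end{equation}
Thus a slack $k$ of order $\sqrt{T/(1+P_T)}$ is compatible with optimal regret, and their Thm.~2 shows that this update tolerates no larger order. The purpose of the slack is \emph{staleness}: the iterate stays put while the accumulated state remains in a translated normal cone of $\X$.

\paragraph{Limits of partial laziness.}
This staleness depends on the losses, and it can be absent altogether. Take $\X=[-1,1]$, $f_t(x)=(-1)^tx$ and $\sigma\ge1$. For every $k$, the iterates of \lazy\ alternate between $0$ and $1/\sigma$, so $N_T=T-1$. Randomized learners with small $N_T$ are known for a fixed comparator \citep{sherman2021,agarwal2024}. For a moving comparator, the best result we know is due to \citet{mi2026b}. For smooth losses, it reads
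\begin{equation}\label{eq:sota}
\E[\Hit_T+N_T]=\tilde\bigo\Big(\min\big\{\sqrt{(1+S_T)T},\ (1+P_T)^{1/3}T^{2/3}\big\}\Big),
\end{equation}
where $S_T$ counts the comparator's switches and the hidden factor grows like $\sqrt d$. Controlling $N_T$ has therefore come with a polynomial loss in the path-length bound. Those authors leave open whether $\tilde\bigo(\sqrt{(1+P_T)T})$ is attainable in \eqref{eq:sota}.

\paragraph{Pruning the function.}
Our learner accumulates the losses themselves, without linearizing them, and removes only the slopes steeper than a threshold of order $k$. It never restarts. The removal lets the state follow a comparator at a price of $\bigo(k)$ per unit of path length. The action is drawn from a distribution that is essentially insensitive to steep slopes, so pruning causes almost no switches. One new loss changes this distribution only slightly, and a coupling of consecutive distributions then keeps the action fixed most of the time.

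\paragraph{Contributions.}
Our main result, Theorem~\ref{thm:main}, strengthens \eqref{eq:source} by a staleness guarantee that holds for every sequence of convex Lipschitz losses on every compact convex domain:
\[
\E\R_T=\bigo\big(k(1+P_T)+T/k\big)
\qquad\text{and}\qquad
\Pr(x_{t+1}\ne x_t)\le\frac{\kappa(k)}{k}.
\]
The first bound is dimension-free, and
\begin{equation}\label{eq:kappa}
\kappa(k)\doteq\min\big\{d,\ 2\sqrt d\,\lceil\log_2k\rceil\big\}.
\end{equation}
In fixed dimension, the action is therefore constant over stretches whose average length has the order of an entire phase of \lazy.

We also prove a lower bound that applies to every learner (Theorem~\ref{thm:lb}). For $P_T=o(T)$, optimal regret requires $\Omega(\min\{T,\sqrt{d(1+P_T)T}\})$ switches. The tuned \hold\ is within a factor $\bigo(\min\{\sqrt d,\log T\})$ of this number.

Finally, an ensemble removes the need to know $P_T$ (Theorem~\ref{thm:meta}). With $\kappa_T\doteq\kappa(2T)$, it guarantees for all comparators
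\[
\E[\R_T+N_T]=\bigo\Big(\min\big\{\sqrt{\kappa_T(1+P_T)T},\ (1+P_T)^{1/3}T^{2/3}\big\}\Big).
\]
This answers the question above affirmatively, without smoothness, and without logarithms when $d$ is fixed. The lower bound has the same form with $\sqrt d$ in place of $\kappa_T$.

These guarantees require more than \lazy\ does. They hold in expectation against an oblivious adversary, and the learner uses the whole function $f_t$. Randomization and obliviousness cannot be dispensed with, since otherwise $S$ switches force $\Omega(T/\sqrt S)$ regret even against a fixed comparator \citep{chen2020}. We make no claim about running time.

\section{$k$-HOLD AS A PRUNED LEADER}\label{sec:alg}

\textbf{Assumptions.} The set $\X$ is nonempty, compact and convex, and lies in the ball of radius $R$ about the origin. The losses $f_t:\X\to\mathbb R$ are convex, $G$-Lipschitz and fixed in advance, and $f_t$ is revealed after $x_t$ is played. We set $G=R=1$, so that all hidden constants below are absolute. The general case follows by passing to $\X/R$ and $f_t(R\,\cdot)/(GR)$. This divides $\Hit_T$ by $GR$, divides distances by $R$, and preserves $N_T$.

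\textbf{Notation.} We write $\Pi$ for the projection onto $\X$. For probability measures, $\TV(\mu,\nu)\doteq\sup_A|\mu(A)-\nu(A)|$, and $\W(\mu,\nu)$ is the supremum of $\int g\,d(\mu-\nu)$ over $1$-Lipschitz $g$. For measures on $\X$ we have $\W\le2\,\TV$. For a continuous convex $F:\X\to\mathbb R$, $\eta>0$ and $y\in\mathbb R^d$, let
\[
M_\eta F(y)\doteq\min_{x\in\X}\Big\{F(x)+\frac{\|x-y\|^2}{2\eta}\Big\},
\]
and let $\prox_\eta F(y)$ be the minimizer. We use three standard facts \citep[Ch.~6]{beck2017}. The map $\prox_\eta F$ is $1$-Lipschitz. The function $M_\eta F$ is convex, and its gradient $(y-\prox_\eta F(y))/\eta$ is $(1/\eta)$-Lipschitz. Lastly,
\begin{equation}\label{eq:opt}
x=\prox_\eta F(y)\iff x\text{ minimizes }F-\dtp{(y-x)/\eta}{\cdot}\text{ over }\X.
\end{equation}

\paragraph{The state.}
Fix a real slack $k\ge2$ and put $L\doteq8k$. The pruning operator and the state are
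\begin{equation}\label{eq:state}
\Prune F(x)\doteq\min_{z\in\X}\big\{F(z)+L\|x-z\|\big\},\qquad
V_0\doteq0,\qquad V_t\doteq\Prune(V_{t-1}+f_t).
\end{equation}
This is the work function of competitive analysis \citep{borodin1992}, with movement priced at $L$.

\begin{lemma}[Pruning]\label{lem:prune}
Let $F$ be continuous and convex on $\X$.
\begin{itemize}
\item[(a)] $\Prune F$ is convex, and it is the largest $L$-Lipschitz function below $F$.
\item[(b)] If $\|\nabla M_\eta\Prune F(y)\|<L$, then $\prox_\eta F(y)=\prox_\eta\Prune F(y)$ and $M_\eta F(y)=M_\eta\Prune F(y)$.
\item[(c)] For every comparator sequence, $\min V_T\le\sum_{t=1}^Tf_t(u_t)+LP_T$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The function $\Prune F$ is a partial minimum of a jointly convex function, and it is a minimum of $L$-Lipschitz functions. Choosing $z=x$ gives $\Prune F\le F$. If $g\le F$ is $L$-Lipschitz, then $g(x)\le F(z)+L\|x-z\|$ for all $z$, so $g\le\Prune F$.

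(b) Let $x=\prox_\eta\Prune F(y)$ and $p=(y-x)/\eta$, so $\|p\|<L$. Let $z$ attain the minimum that defines $\Prune F(x)$. By \eqref{eq:opt},
\[
F(z)+L\|x-z\|-\dtp px=\Prune F(x)-\dtp px\le\Prune F(z)-\dtp pz\le F(z)-\dtp pz .
\]
Hence $L\|x-z\|\le\|p\|\|x-z\|$, which forces $z=x$ and $F(x)=\Prune F(x)$. Since $F\ge\Prune F$, the point $x$ also solves the proximal problem for $F$, with the same value.

(c) Set $u_{T+1}=u_T$ and sum $V_t(u_{t+1})\le V_{t-1}(u_t)+f_t(u_t)+L\|u_{t+1}-u_t\|$ over $t$.
\end{proof}

\paragraph{From states to distributions.}
To each continuous convex $F$ on $\X$ we attach a distribution $\mu_F$ on $\X$ and a potential $\Psi(F)$. Let $J\doteq\lceil\log_2k\rceil$. There is one construction for each branch of \eqref{eq:kappa}.

If $d\le4J^2$, we use the \emph{ball sampler}. With $y$ uniform on the unit ball of $\mathbb R^d$,
\begin{equation}\label{eq:ball}
\mu_F\doteq\text{law of }\prox_{1/k}F(y),\qquad\Psi(F)\doteq\E\,M_{1/k}F(y).
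\end{equation}
This is the regularized leader of $F$, with a quadratic regularizer whose center is random.

If $d>4J^2$, we use the \emph{cascade sampler}, which replaces the single proximal step by $J$ random steps of decreasing size. Set
\[
\eta_j\doteq\frac{2^{-j}}{k},\qquad a^2\doteq\frac{4Jd}{k^2},\qquad\beta_j\doteq\frac{a^2}{\eta_j},\qquad s_j^2\doteq\frac{\eta_j}{\beta_j}.
\]
Start from $\varphi_J\doteq M_{\eta_J}F$. For $j=J,\dots,1$, with $\xi\sim\mathcal N(0,I)$, define a function and a Markov kernel on $\mathbb R^d$ by
\begin{equation}\label{eq:cascade}
\begin{aligned}
\varphi_{j-1}(y)&\doteq-\beta_j^{-1}\ln\E\,e^{-\beta_j\varphi_j(y+s_j\xi)},\\
\Gamma_j(y,dz)&\doteq e^{-\beta_j(\varphi_j(z)-\varphi_{j-1}(y))}\,\mathcal N(y,s_j^2I)(dz).
\end{aligned}
\end{equation}
Let $Q_F$ be the law of the chain $y_0=0$, $y_j\sim\Gamma_j(y_{j-1},\cdot)$. Then $\mu_F$ is the law of $\Pi(y_J)$, and $\Psi(F)\doteq\varphi_0(0)$.

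\paragraph{From distributions to actions.}
One coupling can minimize both the probability of a move and its expected length. This is a known consequence of transport duality.

\begin{lemma}[Coupling]\label{lem:couple}
Any probability measures $\mu,\nu$ on $\X$ have a coupling $(x,x')$ with $\Pr(x\ne x')=\TV(\mu,\nu)$ and $\E\|x-x'\|=\W(\mu,\nu)$.
\end{lemma}
\begin{proof}
Leave the common part $\mu\wedge\nu$ in place. The remainders $(\mu-\nu)_+$ and $(\nu-\mu)_+$ are mutually singular, each has mass $\TV(\mu,\nu)$, and their difference is $\mu-\nu$. By the Kantorovich--Rubinstein theorem \citep[Ch.~5]{villani2009}, an optimal plan between them exists, and its cost is the supremum of $\int g\,d(\mu-\nu)$ over $1$-Lipschitz $g$.
\end{proof}

The learner \hold\ draws $x_1\sim\mu_{V_0}$. In round $t$ it does the following:
\begin{enumerate}
\item Play $x_t$, observe $f_t$, and form $V_t=\Prune(V_{t-1}+f_t)$.
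\item Couple $\mu_{V_{t-1}}$ and $\mu_{V_t}$ as in Lemma~\ref{lem:couple}, and draw $x_{t+1}$ from its conditional law given $x_t$.
\end{enumerate}
The states do not depend on the learner's randomness. By induction, $x_t\sim\mu_{V_{t-1}}$ for every $t$.

\section{A LOWER BOUND FOR ALL LEARNERS}

We first determine how few switches one can hope for. The bound covers both a budget of switches and a price per switch.

\begin{theorem}\label{thm:lb}
Let $\X$ be the unit ball of $\mathbb R^d$, let $1\le K\le T$ be an integer, and fix any randomized learner.
\begin{itemize}
\item[(a)] Suppose $K\le S\le T$ and $\E N_T\le S$ on every loss sequence. Then there are losses and a comparator with $P_T\le2(K-1)$ such that
\[
\E\Hit_T\ge\frac1{46}\min\Big\{\frac{\sqrt d\,KT}{S},\ T\sqrt{K/S}\Big\}.
\]
\item[(b)] Suppose $1\le\lambda\le T/K$. Then there are losses and a comparator with $P_T\le2(K-1)$ such that
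\[
\E[\Hit_T+\lambda N_T]\ge\frac14\min\Big\{d^{1/4}\sqrt{\lambda KT},\ (\lambda K)^{1/3}T^{2/3}\Big\}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
We use blocks with random signs, as in the classical lower bounds for limited switching \citep{geulen2010,altschuler2018}, and spread the blocks over coordinates. Let $q\le d$ and $m$ be positive integers with $Kqm\le T$. Put $r=q^{-1/2}$ and $n=\lfloor T/(Kqm)\rfloor\ge T/(2Kqm)$.

There are $K$ epochs. Each contains, for every coordinate $i\le q$, exactly $n$ blocks of $m$ consecutive rounds. Each block has an independent uniform sign $\zeta$, and its losses are $f_t(x)=|x^{(i)}-\zeta r|$. Any remaining rounds have zero loss.

Within an epoch, the comparator sets coordinate $i\le q$ to $r$ times the majority of the corresponding $n$ signs, breaking ties arbitrarily. Its other coordinates are zero. It has unit norm and moves only between epochs, so $P_T\le2(K-1)$. On those $n$ blocks it loses $mr(n-|\sum\zeta|)$. Khintchine's inequality gives $\E|\sum\zeta|\ge\sqrt{n/2}$ \citep{szarek1976}.

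Now let $x$ be the learner's first action in a block, and put $\ell=\min\{|x^{(i)}-\zeta r|,2r\}$. The two possible values of $\ell$ sum to at least $2r$, and $x$ is independent of $\zeta$, so $\E\ell\ge r$. If the learner does not switch inside the block, it loses at least $m\ell$ there. If it does, it loses at least $\ell\ge m\ell-2r(m-1)$. Summing over blocks,
\begin{equation}\label{eq:lb}
\E\Hit_T+\frac{2(m-1)}{\sqrt q}\,\E N_T\ \ge\ Kqmr\sqrt{n/2}\ \ge\ \frac12\sqrt{KmT}.
\end{equation}
The expectation here includes the signs. In each part below, some fixed choice of signs is at least as bad as the average.

(a) Take $q=\min\{d,\lfloor S/K\rfloor\}$ and $m=\lceil qKT/(64S^2)\rceil$. If $m=1$, then $Kqm\le S\le T$. Otherwise $Kqm\le(Kq/S)^2T/32\le T$. So \eqref{eq:lb} applies and gives
\[
\E\Hit_T\ge\frac{\sqrt q\,KT}{16S}-\frac{\sqrt q\,KT}{32S}=\frac{\sqrt q\,KT}{32S}.
\]
The claim follows from $q\ge\min\{d,S/(2K)\}$ and $32\sqrt2<46$.

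(b) Take $q=\min\{d,\lfloor(T/(\lambda K))^{2/3}\rfloor\}$ and $m=\lceil\lambda\sqrt q/2\rceil$. Since $\lambda\sqrt q\ge1$, we have $m\le\lambda\sqrt q$, and so $Kqm\le T$. Also $2(m-1)/\sqrt q\le\lambda$. Thus \eqref{eq:lb} gives $\E[\Hit_T+\lambda N_T]\ge q^{1/4}\sqrt{\lambda KT/8}$. It remains to use $q\ge\frac12\min\{d,(T/(\lambda K))^{2/3}\}$.
\end{proof}

\textbf{Remarks.} By (a), for $K=o(T)$ a learner with regret $\bigo(\sqrt{KT})$ must make $\Omega(\min\{T,\sqrt{dKT}\})$ expected switches on some sequence. For $K=1$ and $d\le S$, part (a) also shows that the term $\sqrt d\,T\log(T)/S$ in the static bound of \citet{agarwal2024} is optimal up to its logarithm.

\section{ANALYSIS OF $k$-HOLD}

Throughout this section, $V$ is convex and $L$-Lipschitz on $\X$, $f$ is convex and $1$-Lipschitz on $\X$, and $V^+\doteq\Prune(V+f)$. We split a round into an \emph{addition} $V\to V+f$ and a \emph{pruning} $V+f\to V^+$. The basic tool for the addition is the usual stability of regularized minimizers.

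\begin{lemma}\label{lem:prox}
Let $F,g$ be continuous and convex on $\X$, with $g$ being $\ell$-Lipschitz. Let $x=\prox_\eta F(y)$ and $x'=\prox_\eta(F+g)(y)$. Then
\[
\|x-x'\|\le\eta\ell,\qquad M_\eta(F+g)(y)-M_\eta F(y)\ge g(x)-\eta\ell^2/2.
\]
\end{lemma}
\begin{proof}
Put $U=F+\|\cdot-y\|^2/(2\eta)$ and $\delta=\|x-x'\|$. Strong convexity gives $U(x')\ge U(x)+\delta^2/(2\eta)$ and $(U+g)(x)\ge(U+g)(x')+\delta^2/(2\eta)$. Their sum yields $\delta^2/\eta\le\ell\delta$. The first inequality also yields $(U+g)(x')\ge U(x)+g(x)+\delta^2/(2\eta)-\ell\delta$, and the last two terms total at least $-\eta\ell^2/2$.
\end{proof}

For the ball sampler, pruning has no effect. Indeed, for $\|y\|\le1$ we have $\|\nabla M_{1/k}V^+(y)\|\le2k<L$, so Lemma~\ref{lem:prune}(b) gives
\begin{equation}\label{eq:free}
\mu_{V^+}=\mu_{V+f},\qquad\Psi(V^+)=\Psi(V+f).
\end{equation}
For the cascade sampler we need the next lemma, which is proved in Appendix~\ref{app:cascade}.

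\begin{lemma}\label{lem:cascade}
Let $d>4J^2$. The cascade sampler has the following properties.
\begin{itemize}
\item[(a)] \emph{Range.} $\min F\le\Psi(F)\le\min F+k$ for every continuous convex $F$.
\item[(b)] \emph{Addition.} $\TV(\mu_V,\mu_{V+f})\le J\sqrt d/k$, $\ \W(\mu_V,\mu_{V+f})\le1/k$, and
\[
\Psi(V+f)-\Psi(V)\ge\E_{\mu_V}f-\frac{17}{2k}.
\]
\item[(c)] \emph{Pruning.} $\TV(\mu_{V+f},\mu_{V^+})\le1/(2k)$ and $\Psi(V+f)-\Psi(V^+)\le1/(2k)$.
\end{itemize}
\end{lemma}

\subsection{Unconditional Staleness}

\begin{proposition}\label{prop:stale}
$\TV(\mu_V,\mu_{V^+})\le\kappa(k)/k$.
\end{proposition}
\begin{proof}
If $d>4J^2$, then $\kappa(k)=2J\sqrt d$, and the claim follows from Lemma~\ref{lem:cascade}(b,c). Otherwise $\kappa(k)=d$ and the ball sampler is in use. Let $\eta=1/k$, $p=\prox_\eta V$ and $p'=\prox_\eta(V+f)$. By \eqref{eq:free}, it suffices to compare the laws of $p(y)$ and $p'(y)$.

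Suppose first that $f$ is the restriction of a smooth convex function on $\mathbb R^d$ with $\|\nabla f\|\le1$. Consider the map
\[
\Theta(y)\doteq y+\eta\nabla f(p(y)).
\]
It is Lipschitz, because $p$ is Lipschitz with values in the compact convex set $\X$. The point $p(y)$ minimizes both $V-\dtp{(y-p(y))/\eta}{\cdot}$ and $f-\dtp{\nabla f(p(y))}{\cdot}$ over $\X$. It therefore minimizes their sum, and \eqref{eq:opt} gives
\begin{equation}\label{eq:same}
p'(\Theta(y))=p(y).
\end{equation}
In particular $y=\Theta(y)-\eta\nabla f(p'(\Theta(y)))$, so $\Theta$ is injective.

We next show that $\Theta$ does not decrease volume. The map $p$ is the gradient of the convex function $y\mapsto\max_{x\in\X}\{\dtp yx-\|x\|^2/2-\eta V(x)\}$. Its derivative $B$ thus exists and is symmetric positive semidefinite almost everywhere. At such points,
\[
\det D\Theta=\det(I+\eta\nabla^2f\,B)=\det(I+\eta B^{1/2}\nabla^2f\,B^{1/2})\ge1 .
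\]
The area formula for injective Lipschitz maps \citep[Sec.~3.3]{evans1992} now gives $\vol(\Theta(E))=\int_E|\det D\Theta|\ge\vol(E)$ for every Borel set $E$.

Given a Borel set $A\subseteq\X$, take $E=\{y:\|y\|\le1-\eta,\ p(y)\in A\}$. By \eqref{eq:same}, $\Theta(E)$ lies in $\{y:\|y\|\le1,\ p'(y)\in A\}$. Dividing by the volume of the unit ball,
\[
\mu_{V+f}(A)\ge\mu_V(A)-\big(1-(1-\eta)^d\big)\ge\mu_V(A)-d/k .
\]
This proves the claim for smooth $f$.

For general $f$, extend it to $\mathbb R^d$ by $x\mapsto\min_{z\in\X}\{f(z)+\|x-z\|\}$ and mollify. This yields smooth convex $1$-Lipschitz functions $f^n$ that converge to $f$ uniformly on $\X$. By strong convexity, $\prox_\eta(V+f^n)\to p'$ pointwise. Hence $|\E g(p(y))-\E g(p'(y))|\le d/k$ for every continuous $g:\X\to[0,1]$. The supremum over such $g$ is the total variation distance.
\end{proof}

\textbf{Remarks.} The proof needs only a lower bound on the Jacobian determinant, and convexity supplies it. This is why no smoothness constant appears. The measures involved need not have densities.

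\subsection{Dimension-Free Stability}

\begin{proposition}\label{prop:stable}
$\W(\mu_V,\mu_{V^+})\le2/k$.
\end{proposition}
\begin{proof}
For the ball sampler, use the same $y$ for $V$ and $V+f$. By Lemma~\ref{lem:prox}, the two proximal points are within distance $1/k$, and \eqref{eq:free} finishes the proof. For the cascade sampler, combine Lemma~\ref{lem:cascade}(b,c) with $\W\le2\,\TV$.
\end{proof}

\textbf{Remark.} Charging the diameter of $\X$ for every switch would give only $2\kappa(k)/k$. Proposition~\ref{prop:stable} keeps the dimension out of $\R_T$.

\subsection{Regret Analysis}

\begin{theorem}\label{thm:main}
Let $k\ge2$. For every loss sequence, every comparator sequence and every $t$, \hold\ satisfies
\[
\E\Hit_T\le k+8kP_T+\frac{9T}{k},\qquad
\E\|x_{t+1}-x_t\|\le\frac2k,\qquad
\Pr(x_{t+1}\ne x_t)\le\frac{\kappa(k)}{k}.
\]
In particular, let $0\le\tau\le2(T-1)$ and $k=3\sqrt{T/(1+\tau)}$. Then, for all comparators with $P_T\le\tau$,
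\[
\E\R_T\le28\sqrt{(1+\tau)T}\qquad\text{and}\qquad\E N_T\le\frac{\kappa(k)}{3}\sqrt{(1+\tau)T}.
\]
\end{theorem}

\textbf{Remarks.} The first two bounds reproduce \eqref{eq:source} for every slack, and the third has no counterpart for \lazy. By Theorem~\ref{thm:lb}(a), for $\tau=o(T)$ no learner with regret of this order can reduce the worst-case number of switches by more than a factor $\bigo(\kappa(k)/\sqrt d)$.

\begin{proof}
The bounds on movement and on the switching probability follow from Lemma~\ref{lem:couple} and Propositions~\ref{prop:stale} and~\ref{prop:stable}, applied with $V=V_{t-1}$ and $f=f_t$. For the hitting regret, we claim that both samplers satisfy
\begin{equation}\label{eq:pot}
\min F\le\Psi(F)\le\min F+k,\qquad\E_{\mu_V}f\le\Psi(V^+)-\Psi(V)+9/k .
\end{equation}
For the cascade sampler this follows from Lemma~\ref{lem:cascade}. For the ball sampler, evaluate the proximal objective at a minimizer $u$ of $F$ and use $\E\|u-y\|^2=\|u\|^2+\E\|y\|^2\le2$. This gives the first claim. The second follows from Lemma~\ref{lem:prox} and \eqref{eq:free}, even with $1/(2k)$ in place of $9/k$.

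Summing \eqref{eq:pot} over the rounds and applying Lemma~\ref{lem:prune}(c),
\[
\sum_{t=1}^T\E f_t(x_t)\le\Psi(V_T)-\Psi(V_0)+\frac{9T}k\le\min V_T+k+\frac{9T}k\le\sum_{t=1}^Tf_t(u_t)+8kP_T+k+\frac{9T}k .
\]
Finally, the tuned slack is at least $3/\sqrt2>2$. It gives $\E\R_T\le8k(1+\tau)+11T/k\le28\sqrt{(1+\tau)T}$ and $\E N_T\le\kappa(k)T/k$.
\end{proof}

\section{LEARNING THE SLACK}

The tuning in Theorem~\ref{thm:main} uses a bound on $P_T$. When each switch has a price $\lambda$, this knowledge is unnecessary. We run one expert for each dyadic guess of $1+P_T$ and mix their distributions with exponential weights. An expert is normally a copy of \hold. In very high dimension it is gradient descent on blocks of rounds. Recall that $\kappa_T=\kappa(2T)$.

\begin{theorem}\label{thm:meta}
For every $\lambda\in[0,T]$, there is a learner that guarantees, for all loss sequences and all comparator sequences,
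\[
\E[\R_T+\lambda N_T]=\bigo\Big(\min\Big\{\sqrt{(1+\lambda\kappa_T)(1+P_T)T},\ \big((1+\lambda)(1+P_T)\big)^{1/3}T^{2/3}\Big\}\Big).
\]
\end{theorem}

\textbf{Remarks.} The proof is in Appendix~\ref{app:meta}. Consider comparators with $P_T\le2(K-1)$ and a price $1\le\lambda\le T/K$. Together with Theorem~\ref{thm:lb}(b), the result identifies the minimax value of $\E[\Hit_T+\lambda N_T]$ on the unit ball as
\[
\min\big\{d^{1/4}\sqrt{\lambda KT},\ (\lambda K)^{1/3}T^{2/3}\big\},
\]
up to a factor $\bigo(\min\{d^{1/4},\sqrt{\log T}\})$. The factor is constant when $d$ is fixed, and also when $d\ge(T/(\lambda K))^{2/3}$. So the exponent $2/3$ in \eqref{eq:sota} is necessary only when the dimension grows polynomially with the horizon. Since $P_T\le2S_T$ and $\kappa_T\le d$, Theorem~\ref{thm:meta} also removes the logarithm from the first branch of \eqref{eq:sota}.

\section{RELATED WORK}

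\paragraph{Norm-based movement.}
Path-length regret goes back to \citet{zinkevich2003}. Its minimax rate was found by \citet{zhang2018} and extended to movement costs by \citet{zhang2021,zhang2026}. Recent papers treat time-varying movement prices \citep{qiu2026,jacobsen2026} and hard budgets on distance \citep{patel2026}. All of them measure movement by its length. Pruning a linearized history was introduced for dynamic regret by \citet{mi2025}, and \citet{mi2026a} obtained \lazy\ by pruning periodically. We take from them the principle that a state of size $\bigo(k)$ costs $\bigo(kP_T)$ in tracking.

\paragraph{Few switches.}
Coupling consecutive random decisions is due to \citet{kalai2005} and \citet{geulen2010}. For smooth convex losses and $S$ expected switches, perturbed regularized leaders have static regret $\tilde\bigo(\sqrt T+dT/S)$ \citep{sherman2021,agarwal2023}. Proposition~\ref{prop:stale} is a one-sided form of their change-of-variables argument. \citet{agarwal2024} replaced $d$ by $\sqrt d$, and removed smoothness, by sampling from a strongly log-concave density. Each level of our cascade is a step of that kind. The closest work is \citet{mi2026b}, which aggregates restarted perturbed leaders to obtain \eqref{eq:sota}. Our ensemble follows its device of mixing distributions and scoring experts by their movement in total variation. That paper also proves a strongly adaptive bound and discusses implementation, neither of which we pursue. The reduction of \citet{wang2026} uses random sequences with few switches in a different role, as auxiliary comparators.

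\paragraph{Work functions and multiscale methods.}
On the line, \citet{andrew2013} minimize a randomly biased work function to trade competitive ratio against static regret. In higher dimension, the Steiner-point algorithms for convex body chasing \citep{sellke2020,argue2020} are built on work functions, and Sellke's averages the minimizers of the work function under random linear tilts. The ball sampler is a regularized, sampled version of these rules. The idea behind Lemma~\ref{lem:prune}(b), that small tilts do not detect the Lipschitz envelope, also comes from that literature. Using a separate temperature at each scale is familiar from chaining \citep{gaillard2015} and from multilevel entropic regularization \citep{asadi2020}. We use it to keep the sample where the state has moderate slope, so that pruning goes almost unnoticed.

\section{CONCLUSION}

Optimal dynamic regret in SOCO is compatible with only $\bigo(\min\{d,\sqrt d\log T\}\sqrt{(1+P_T)T})$ expected changes of action. This count, capped at $T$, is optimal up to a factor $\bigo(\min\{\sqrt d,\log T\})$. We leave open whether that factor can be removed, and whether the same guarantees can be had with a per-round computation that does not grow with the history.

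\appendix

\section{ANALYSIS OF THE CASCADE SAMPLER}\label{app:cascade}

We prove Lemma~\ref{lem:cascade}. The parameters satisfy
\begin{equation}\label{eq:params}
\sum_{j=1}^J\eta_j+\eta_J=\frac1k,\qquad\eta_J\le\frac1{k^2},\qquad\beta_js_j^2=\eta_j,\qquad\beta_js_j=\frac{\eta_j}{s_j}=a,\qquad\beta_j\le8Jd\ \ (j\le J),
\end{equation}
where the last bound uses $2^J<2k$. We write $\Gamma_j(y)$ for $\Gamma_j(y,\cdot)$. We use the chain rule for relative entropy and Pinsker's inequality $\TV\le\sqrt{\KL/2}$.

\subsection{Tilted Gaussians}

Call $\nu$ an \emph{$s$-tilt} if it is a probability measure proportional to $e^{-U}\mathcal N(0,s^2I)$ for a convex $U:\mathbb R^d\to\mathbb R$. The logarithmic Sobolev inequality and Herbst's argument \citep{bakry1985,bobkov2000} give, for every $s$-tilt $\nu$ and every $\ell$-Lipschitz $h$,
\begin{equation}\label{eq:herbst}
\ln\E_\nu e^{h-\E_\nu h}\le s^2\ell^2/2 .
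\end{equation}
Applying this to small multiples of linear functions shows that $\mathrm{Cov}(\nu)\preceq s^2I$.

\begin{lemma}\label{lem:tilt}
Let $\nu,\nu'$ be $s$-tilts such that $h=\ln(d\nu'/d\nu)$ is $\ell$-Lipschitz. Then $\KL(\nu\|\nu')\le s^2\ell^2/2$ and $\W(\nu,\nu')\le s^2\ell$.
\end{lemma}
\begin{proof}
We may assume $\ell>0$. Since $\E_\nu e^h=1$, the left side of \eqref{eq:herbst} equals $-\E_\nu h=\KL(\nu\|\nu')$. For a $1$-Lipschitz $g$, the Donsker--Varadhan inequality and \eqref{eq:herbst} give
\[
\ell(\E_\nu g-\E_{\nu'}g)\le\KL(\nu\|\nu')+\ln\E_{\nu'}e^{\ell(g-\E_{\nu'}g)}\le s^2\ell^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:reg}
Let $F$ be continuous and convex on $\X$. For $0\le j\le J$, the function $\varphi_j$ is convex, is at least $\min F$, and has a $(2/\eta_j)$-Lipschitz gradient. For $1\le j\le J$, the measure $\Gamma_j(y)$ is an $s_j$-tilt, and
\begin{equation}\label{eq:grad}
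\nabla\varphi_{j-1}(y)=\E_{z\sim\Gamma_j(y)}\nabla\varphi_j(z)=\frac{y-\E_{z\sim\Gamma_j(y)}z}{\eta_j}.
\end{equation}
\end{lemma}
\begin{proof}
The three properties hold for $\varphi_J=M_{\eta_J}F$. Suppose they hold for $\varphi_j$. Then $\Gamma_j(y)$ is the $s_j$-tilt with $U(z)=\beta_j\varphi_j(z)-\dtp yz/s_j^2$, and $\varphi_{j-1}\ge\min F$. We may differentiate \eqref{eq:cascade} under the integral, because $\varphi_j$ is bounded below and its gradient grows at most linearly. Differentiating the integrand gives the first expression in \eqref{eq:grad}. Substituting $z=y+s_j\xi$ and differentiating the Gaussian density gives the second. A further derivative gives
\[
\nabla^2\varphi_{j-1}(y)=\frac1{\eta_j}\Big(I-\frac{\mathrm{Cov}(\Gamma_j(y))}{s_j^2}\Big),
\]
which lies between $0$ and $I/\eta_j=2I/\eta_{j-1}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cascade}(a)}

The lower bound is part of Lemma~\ref{lem:reg}. Let $u$ minimize $F$. Then $\varphi_J(y)\le F(u)+\|y-u\|^2/(2\eta_J)$. Since $\beta_js_j^2=\eta_j$ and $\eta_{j-1}=2\eta_j$, a Gaussian integral gives
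\[
-\frac1{\beta_j}\ln\E\exp\Big(-\frac{\beta_j\|y+s_j\xi-u\|^2}{2\eta_j}\Big)=\frac{\|y-u\|^2}{2\eta_{j-1}}+\frac{d\ln2}{2\beta_j}.
\]
The map $\varphi_j\mapsto\varphi_{j-1}$ is monotone and commutes with adding constants. Hence
\[
\Psi(F)-F(u)\le\frac{\|u\|^2}{2\eta_0}+\frac{d\ln2}{2a^2}\sum_{j=1}^J\eta_j\le\frac k2+\frac{k\ln2}{8J}\le k,
\]
as claimed. \qed

\subsection{Proof of Lemma~\ref{lem:cascade}(b)}

Unprimed objects belong to $V$ and primed objects to $V+f$. Put $h_j=\varphi_j'-\varphi_j$. We first show, by downward induction, that every $h_j$ is $1$-Lipschitz. For $j=J$,
\[
\nabla h_J(y)=\big(\prox_{\eta_J}V(y)-\prox_{\eta_J}(V+f)(y)\big)/\eta_J,
\]
which has norm at most $1$ by Lemma~\ref{lem:prox}. Suppose $h_j$ is $1$-Lipschitz. The log-density of $\Gamma_j'(y)$ with respect to $\Gamma_j(y)$ is $-\beta_jh_j$ plus a constant. Lemma~\ref{lem:tilt} and \eqref{eq:params} therefore give
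\begin{equation}\label{eq:level}
\W(\Gamma_j(y),\Gamma_j'(y))\le\eta_j,\qquad\KL(\Gamma_j(y)\|\Gamma_j'(y))\le a^2/2 .
\end{equation}
The means of these two measures thus differ by at most $\eta_j$. By \eqref{eq:grad}, $\|\nabla h_{j-1}\|\le1$. This completes the induction, and \eqref{eq:level} holds at every level.

\emph{Total variation.} By the chain rule, $\KL(Q_V\|Q_{V+f})\le Ja^2/2=2J^2d/k^2$. Pinsker's inequality gives $\TV(\mu_V,\mu_{V+f})\le\TV(Q_V,Q_{V+f})\le J\sqrt d/k$.

\emph{Movement.} The log-density of $\Gamma_j(y')$ with respect to $\Gamma_j(y)$ is affine with slope $(y'-y)/s_j^2$. Hence $\W(\Gamma_j(y),\Gamma_j(y'))\le\|y-y'\|$ by Lemma~\ref{lem:tilt}. Given a $1$-Lipschitz $g$ on $\X$, define $g_J=g\circ\Pi$ and $g_{j-1}(y)=\E_{\Gamma_j(y)}g_j$. All the $g_j$ are then $1$-Lipschitz, and $g_0(0)=\E_{\mu_V}g$. By \eqref{eq:level},
\[
\E_{\mu_{V+f}}g-\E_{\mu_V}g=\sum_{j=1}^J\E_{Q_{V+f}}\big[g_j(y_j)-g_{j-1}(y_{j-1})\big]\le\sum_{j=1}^J\eta_j\le\frac1k .
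\]

\emph{Potential.} From \eqref{eq:cascade} and \eqref{eq:herbst},
\[
h_{j-1}(y)=-\beta_j^{-1}\ln\E_{\Gamma_j(y)}e^{-\beta_jh_j}\ge\E_{\Gamma_j(y)}h_j-\eta_j/2 .
\]
Lemma~\ref{lem:prox} gives $h_J(y)\ge f(\prox_{\eta_J}V(y))-\eta_J/2$. The same lemma, with $F=0$ and $g=V$, gives $\|\prox_{\eta_J}V(y)-\Pi(y)\|\le L\eta_J\le8/k$. Combining these bounds with \eqref{eq:params},
\[
\Psi(V+f)-\Psi(V)=h_0(0)\ge\E_{Q_V}f(\Pi(y_J))-\frac8k-\frac1{2k},
\]
which is the last claim. \qed

\subsection{Proof of Lemma~\ref{lem:cascade}(c)}

We first show that the chain rarely ends at a point of steep slope.

\begin{lemma}\label{lem:tail}
For every continuous convex $F$ on $\X$, $\ Q_F\big(\|\nabla\varphi_J(y_J)\|\ge8k\big)\le e^{-8d}$.
\end{lemma}
\begin{proof}
The gradient of $\varphi_0$ is $2k$-Lipschitz, and $\varphi_0(0)-\inf\varphi_0\le k$ by Lemmas~\ref{lem:reg} and~\ref{lem:cascade}(a). A gradient step of size $1/(2k)$ from the origin lowers $\varphi_0$ by at least $\|\nabla\varphi_0(0)\|^2/(4k)$. Therefore $\|\nabla\varphi_0(0)\|\le2k$.

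By \eqref{eq:grad}, the sequence $\nabla\varphi_j(y_j)$ is a martingale under $Q_F$. Let $Z=\nabla\varphi_J(y_J)-\nabla\varphi_0(0)$. For $\theta\in\mathbb R^d$, the function $\dtp\theta{\nabla\varphi_j(\cdot)}$ is $(2\|\theta\|/\eta_j)$-Lipschitz. Applying \eqref{eq:herbst} conditionally at each level gives
\[
\E e^{\dtp\theta Z}\le e^{v\|\theta\|^2/2},\qquad v\doteq\sum_{j=1}^J\frac{4s_j^2}{\eta_j^2}=\frac{4J}{a^2}=\frac{k^2}d .
\]
Take $\theta=\xi/\sqrt{2v}$ with an independent $\xi\sim\mathcal N(0,I)$, and average over $\xi$. This yields $\E e^{\|Z\|^2/(4v)}\le\E e^{\|\xi\|^2/4}=2^{d/2}$. By Markov's inequality, $Q_F(\|Z\|\ge6k)\le2^{d/2}e^{-9d}\le e^{-8d}$.
\end{proof}

Now let primed objects belong to $V+f$, and let those marked $+$ belong to $V^+$. The function $V+\min f$ is $L$-Lipschitz and lies below $V+f$. By Lemma~\ref{lem:prune}(a),
\[
0\le V+f-V^+\le f-\min f\le2 .
\]
By monotonicity, each $\Delta_j\doteq\varphi_j'-\varphi_j^+$ takes values in $[0,2]$. By Lemma~\ref{lem:prune}(b), $\Delta_J(y)=0$ whenever $\|\nabla\varphi_J^+(y)\|<8k$. Write $\bar\Delta_j\doteq\E_{Q_{V^+}}\Delta_j(y_j)$. Lemma~\ref{lem:tail}, applied to $V^+$, gives $\bar\Delta_J\le2e^{-8d}$.

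The definition of the kernels yields the identity
\[
\KL\big(\Gamma_j^+(y)\,\|\,\Gamma_j'(y)\big)=\beta_j\big(\E_{\Gamma_j^+(y)}\Delta_j-\Delta_{j-1}(y)\big).
\]
Relative entropy is nonnegative, so $0\le\bar\Delta_0\le\dots\le\bar\Delta_J$. In particular,
\[
\Psi(V+f)-\Psi(V^+)=\bar\Delta_0\le2e^{-8d}\le e^{-2d}.
\]
By the chain rule and \eqref{eq:params},
\[
\KL(Q_{V^+}\|Q_{V+f})=\sum_{j=1}^J\beta_j(\bar\Delta_j-\bar\Delta_{j-1})\le16Jd\,e^{-8d}.
\]
Since $J\le d$, Pinsker's inequality gives $\TV(\mu_{V^+},\mu_{V+f})\le3d\,e^{-4d}\le e^{-2d}$. Finally, $e^{-2d}\le4^{-J}\le k^{-2}\le1/(2k)$, which proves both claims. \qed

\section{ANALYSIS OF THE ENSEMBLE}\label{app:meta}

Let $D\doteq\W+\lambda\,\TV$. This distance is jointly convex, and $D\le(2+\lambda)\TV$. An \emph{expert} is a sequence of distributions $\mu_t$ on $\X$, where $\mu_t$ is determined by $f_1,\dots,f_{t-1}$. Define its \emph{cost} as
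\[
C\doteq\sum_{t=1}^T\big(\E_{\mu_t}f_t-f_t(u_t)+D(\mu_t,\mu_{t+1})\big).
\]
By Lemma~\ref{lem:couple}, any expert can be played so that $\E[\R_T+\lambda N_T]\le C$.

\subsection{One Expert per Guess}

\begin{lemma}\label{lem:expert}
For $K\ge1$, let $B(K)\doteq\min\big\{\sqrt{(1+\lambda\kappa_T)KT},\ ((1+\lambda)KT^2)^{1/3},\ T\big\}$. There is an expert with $D(\mu_t,\mu_{t+1})\le2$ for all $t$, whose cost is at most $22B(K)$ whenever $1+P_T\le K$.
\end{lemma}
\begin{proof}
Write $B=B(K)$, and consider which term attains the minimum.

\textbf{Case 1:} the first term. Then $(1+\lambda\kappa_T)K\le T$. Use \hold\ with $k=2\sqrt{(1+\lambda\kappa_T)T/K}$. This slack lies between $2(1+\lambda\kappa_T)$ and $2T$, so $\kappa(k)\le\kappa_T$. By Propositions~\ref{prop:stale} and~\ref{prop:stable}, $D(\mu_t,\mu_{t+1})\le(2+\lambda\kappa_T)/k\le1$. By Theorem~\ref{thm:main},
\[
C\le8kK+11(1+\lambda\kappa_T)T/k\le22B.
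\]

\textbf{Case 2:} the second term. Then $(1+\lambda)K\le T$. Let $b_0=((1+\lambda)^2T/K)^{1/3}\ge1+\lambda$ and $b=\lceil b_0\rceil\le2b_0$. Cut time into blocks of length $b$ with a uniformly random offset, so that the first and last blocks may be shorter. Start from a fixed $z_1\in\X$ and play $z_n$ throughout block $n$. Then set $z_{n+1}=\Pi(z_n-\gamma g_n)$, where $\gamma=2\sqrt{K/(bT)}$ and $g_n$ is the sum over the block of subgradients at $z_n$ of norm at most $1$. Let $\mu_t$ be the law of the point played in round $t$. A block ends at a given round with probability $1/b$, so $D(\mu_t,\mu_{t+1})\le(2+\lambda)/b\le2$.

Fix the offset, and let $v_n$ be the first comparator of block $n$. Replacing each $u_t$ by the corresponding $v_n$ changes the comparator's loss by at most $bP_T$. As in \citet{zinkevich2003},
\[
\dtp{g_n}{z_n-v_n}\le\frac{\|z_n-v_n\|^2-\|z_{n+1}-v_n\|^2}{2\gamma}+\frac\gamma2\|g_n\|^2 .
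\]
We have $\|z_{n+1}-v_{n+1}\|^2-\|z_{n+1}-v_n\|^2\le4\|v_{n+1}-v_n\|$ and $\sum_n\|g_n\|^2\le bT$. So the sum over $n$ is at most $2(1+P_T)/\gamma+\gamma bT/2\le2\sqrt{KbT}$. Since $\sqrt{Kb_0T}=(1+\lambda)T/b_0=B$ and $b_0K=B^2/T\le B$,
\[
C\le2\sqrt{KbT}+bK+(2+\lambda)T/b\le7B .
\]

\textbf{Case 3:} the third term. A constant action has cost at most $2T=2B$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:meta}}

For $i=1,\dots,\lceil\log_2T\rceil+2$, let $(\mu_t^i)_t$ be the expert of Lemma~\ref{lem:expert} for $K_i=2^{i-1}$. Following \citet{zhang2021} and \citet{mi2026b}, we include an expert's movement in its score:
\[
c_t^i\doteq\E_{\mu_t^i}f_t-\min_\X f_t+D(\mu_t^i,\mu_{t+1}^i)\in[0,4].
\]
The score is known at the end of round $t$. With $\varepsilon=((1+\lambda)T)^{-1/2}$, define probability vectors by $w_1^i\propto2^{-i}$ and $w_{t+1}^i\propto w_t^ie^{-\varepsilon c_t^i}$. The learner plays the mixtures $\mu_t=\sum_iw_t^i\mu_t^i$ through Lemma~\ref{lem:couple}.

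Since $w_{t+1}^i\ge e^{-4\varepsilon}w_t^i$, we have $\TV(w_t,w_{t+1})\le4\varepsilon$. The triangle inequality through $\sum_iw_t^i\mu_{t+1}^i$ then gives
\[
D(\mu_t,\mu_{t+1})\le\sum_iw_t^iD(\mu_t^i,\mu_{t+1}^i)+4(2+\lambda)\varepsilon .
\]
For scores in $[0,4]$, exponential weights satisfy $\sum_t\dtp{w_t}{c_t}-\sum_tc_t^i\le\varepsilon^{-1}\ln(1/w_1^i)+2\varepsilon T$ for every $i$ \citep[Ch.~2]{cbl2006}. Let $C^i$ be the cost of expert $i$. Using $w_1^i\ge2^{-i}=1/(2K_i)$, we obtain
\[
\E[\R_T+\lambda N_T]\le C^i+\frac{\ln(2K_i)}{\varepsilon}+(10+4\lambda)\varepsilon T\le C^i+\big(\ln(2K_i)+10\big)\sqrt{(1+\lambda)T}.
\]
Because $1+P_T\le2T$, some $i$ satisfies $1+P_T\le K_i\le2(1+P_T)$. For this $i$, Lemma~\ref{lem:expert} gives $C^i\le22B(K_i)$, which has the claimed order. The remaining term is $\bigo(K_i^{1/3}\sqrt{(1+\lambda)T})$. Up to an absolute constant, it is bounded by the first expression in the theorem because $\kappa_T\ge1$, and by the second because $1+\lambda\le2T$. \qed

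\end{document}
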